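\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bg}{\overline{g}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\DD}[2]{\mathcal{D}\left(#1\,\middle\|\,#2\right)}

\title{Dimension-Free Generalization Bounds for\\
Stochastic Gradient Descent via Negative Curvature}
\author{Claude}
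\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the information-theoretic generalization bound of Neu, Dziugaite, Haghifam and Roy for
stochastic gradient descent (SGD) on non-convex losses. Under their assumptions, we first show that the
gradient variance can be divided by the accumulated variance of the virtual noise instead of its per-step
variance. For a single pass of $T$ steps, this shrinks the variance term by a factor of order $T$. Our main
result then replaces their gradient sensitivity by the negative curvature of the population loss along the
path, and holds with high probability. For smooth losses with Lipschitz Hessian whose negative eigenvalues
sum to at most $\kappa$ in absolute value, we obtain the dimension-free rate
$\widetilde O(\sqrt{(1+\kappa\tau)/n})$ for single-pass training times $\tau=\sum_t\eta_t$ up to nearly
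$n^{1/4}$. A lower bound matches this rate up to logarithmic factors. The rate extends to any number of
passes for $\tau$ up to nearly $n^{1/5}$. The main tool is a virtual process that follows the population
gradient and diffuses only in locally unstable directions.
\end{abstract}

\section{Introduction}

Stochastic gradient descent \citep{RM51} is routinely used to fit non-convex models with many more
parameters than data points. Such models are capable of memorizing their training set, so a useful bound on
their generalization error has to use some property of the path that the algorithm follows. This paper asks
which property is enough, and how quickly the error can grow with the training time $\tau$, by which we mean
the sum of the stepsizes.

One answer comes from algorithmic stability. \citet{HRS16} bounded the effect of replacing one data point on
the output of SGD, and \citet{KL18} and \citet{RR21} refined the argument using curvature information.
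These bounds do not involve the dimension. However, a single Hessian eigenvalue equal to $-\lambda$ can
amplify a perturbation by $e^{\lambda\tau}$. When the negative curvature is of constant order, the resulting
guarantees cover only polylogarithmic training times.

A second answer uses the mutual information between the data and the output \citep{RZ16,XR17}.
\citet{PJL18} bounded this quantity for algorithms with noisy updates, and \citet{NDHR21} extended the method
to plain SGD by adding noise in the analysis only. Their bound involves the gradient variance, the sensitivity
of the gradients to the noise, and the sensitivity of the final loss. \citet{WM22} tightened it by merging
the first two quantities into a dispersion term inside a logarithm. \citet{Peng25} allowed the perturbation
to depend on all the randomness of training, and \citet{Par26} allowed covariances that depend on the past.
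For general smooth non-convex losses, the explicit rates that we know from this line of work are polynomial
in the dimension.

Our contribution is to show that the information acquired by SGD is governed by the \emph{sum of the local
expansion rates} of population gradient descent. For moderate stepsizes, this is at most the accumulated
trace of the negative part of the Hessian. An unstable direction then costs $\lambda\tau$ in place of
$e^{\lambda\tau}$, and a stable direction costs nothing. We prove three results.
Theorem~\ref{thm:variance} improves the main theorem of \citet{NDHR21} with no additional assumption.
Theorem~\ref{thm:main} is the bound in terms of expansion rates; it needs a twice continuously differentiable
population loss, and yields dimension-free rates for polynomially long training. Theorem~\ref{thm:lower}
shows that these rates are optimal up to logarithmic factors. We also obtain explicit rates for multiple
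passes, a case that \citet{NDHR21} left for future work.

Our approach borrows the virtual perturbation of the output from \citet{NDHR21}, and the use of a prior that
depends on the data distribution from the PAC-Bayesian literature \citep{Cat07}. The potential that we track
is the classical Lagrangian of rate-distortion theory. Related tradeoffs between information and distance
appear in the work of \citet{FMTT18}, \citet{SGRS22} and \citet{LN22}. The principle that expansion rates
limit the production of information is also old: it underlies the entropy inequality of \citet{Rue78} and the
data-rate theorems of control theory \citep{TM04,NE04}. What we add is a finite-time, dimension-free version
for SGD, in which the unstable directions are allowed to depend on the data through the iterates.

The Hessian spectrum has entered generalization bounds in other ways. The bound of \citet{CFDGD25} contains
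the accumulated Laplacian of the training loss and a density ratio for the initialization, so it charges for
\emph{positive} curvature. \citet{TKSB26} use expansion rates to bound the dimension of the attractor of SGD,
but their guarantee retains an information term between the attractor and the data. Here the information term
is the quantity that we control. We do not claim to explain why the negative curvature should be small for
any particular neural network.

\paragraph{Notation.} We write $\DD{P}{Q}$ for relative entropy, $I(X;Y)$ for mutual information, and $P*Q$
for convolution. The symbol $\norm{\cdot}$ stands for the Euclidean norm of vectors and the operator norm of
matrices, and $\ball(w,r)$ is a closed ball. For a symmetric matrix $H$ with ordered eigenvalues
$\lambda_i(H)$, we set $\tr H_-=\sum_i\max\{0,-\lambda_i(H)\}$. The notation $\widetilde O$ hides
logarithmic factors.

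\section{Background}

The data set $S=(Z_1,\dots,Z_n)$ consists of independent copies of a random variable $Z$. The loss
$\ell(w,z)$ is differentiable in $w\in\real^d$ with gradient $g(w,z)$, and $\ell(w,Z)$ is $R$-subgaussian for
each $w$. We write $L(w)=\E\,\ell(w,Z)$ and $\bg(w)=\E\,g(w,Z)$, and define the generalization gap and the
expected generalization error as
\[
 f_S(w)=L(w)-\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \gen(W,S)=\E\,f_S(W).
\]
By a theorem of \citet{XR17}, every random vector $W$ satisfies
\begin{equation}\label{eq:xr}
 |\gen(W,S)|\le\sqrt{2R^2I(W;S)/n}.
\end{equation}

SGD makes the updates $W_{t+1}=W_t-\eta_tG_t$ for $t=1,\dots,T$ and returns $W=W_{T+1}$. Here the stepsizes
$\eta_t>0$ are deterministic, and $G_t$ is the average of $g(W_t,Z_i)$ over a minibatch of indices. The
initial point and the indices are jointly independent of $S$. We write each update as a population step plus
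an error:
\[
 W_{t+1}=\Phi_t(W_t)-\eta_te_t,\qquad \Phi_t(w)=w-\eta_t\bg(w),\qquad e_t=G_t-\bg(W_t),
\]
and assume $\E\norm{e_t}^2<\infty$. Let $(\F_t)$ be any filtration to which $(W_t)$ is adapted. We speak of a
\emph{single pass} if no index is used twice. In that case we take $\F_t$ to be generated by $W_1$, all the
indices, and the data in the first $t-1$ minibatches.

\section{Pathwise generalization bounds for SGD}\label{sec:results}

Our first bound uses the quantities introduced by \citet{NDHR21}, with the bias of the gradients made
explicit. Below, $\xi\sim\N(0,\sigma^2I)$.
\begin{itemize}
 \item The \emph{value sensitivity} is $\Delta_\sigma(w)=f_S(w)-\E_\xi f_S(w+\xi)$. It is the difference
 between their sensitivities on test and training data, and we assume that it is well defined.
 \item The \emph{gradient sensitivity} is $\Gamma_\sigma(w)=\E_\xi\norm{\bg(w+\xi)-\bg(w)}^2$.
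 \item The \emph{gradient variance} and \emph{gradient bias} are $V_t=\E[\norm{e_t}^2\mid\F_t]$ and
 $\beta_t=\E[e_t\mid\F_t]$. For a single pass, $\beta_t=0$.
\end{itemize}
Fix $\sigma_0\ge0$ and $\sigma_1,\dots,\sigma_T>0$, and let $s_t^2=\sum_{k=0}^{t-1}\sigma_k^2$. In our
indexing, Theorem~1 of \citet{NDHR21} states that, for $\sigma_0=0$,
\begin{equation}\label{eq:old}
 |\gen(W,S)|\le\sqrt{\frac{4R^2}{n}\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}\,
 \E\bigl[\Gamma_{s_t}(W_t)+V_t\bigr]}+\bigl|\E\,\Delta_{s_{T+1}}(W)\bigr|.
\end{equation}

\begin{theorem}\label{thm:variance}
For every $\sigma_0\ge0$ and $\sigma_1,\dots,\sigma_T>0$,
\[
 |\gen(W,S)|\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\eta_t^2\,
 \E\left[\frac{2\Gamma_{s_t}(W_t)+2\norm{\beta_t}^2}{\sigma_t^2}
 +\frac{V_t-\norm{\beta_t}^2}{s_{t+1}^2}\right]}+\bigl|\E\,\Delta_{s_{T+1}}(W)\bigr|.
\]
\end{theorem}

Since $s_{t+1}\ge\sigma_t$ and $\norm{\beta_t}^2\le V_t$, the expression under the square root is at most
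half of the one in \eqref{eq:old}. The more important change is in the denominator of the variance. For a
total noise variance $\sigma^2$, a typical $\sigma_t^2$ is $\sigma^2/T$, whereas the choice
$\sigma_0^2=\sigma^2/2$ makes every $s_{t+1}^2$ at least $\sigma^2/2$.

The remaining obstacle is $\Gamma_\sigma$. It counts positive and negative curvature alike, and can be
proportional to $d$ even for a convex quadratic. To remove it, suppose that $L$ is twice continuously
differentiable with gradient $\bg$ and Hessian $H$. We use two further local quantities.
\begin{itemize}
 \item The \emph{expansion rate} is
 \[
  \Lambda_t(w)=\sum_{i=1}^d\log\max\bigl\{1,\,|1-\eta_t\lambda_i(H(w))|\bigr\}.
 \]
 Eigenvalues in $[0,2/\eta_t]$ do not contribute. If none exceeds $2/\eta_t$, then
 $\Lambda_t(w)\le\eta_t\tr H(w)_-$.
 \item The \emph{Hessian sensitivity} is $\omega_r(w)=\max_{x,y\in\ball(w,r)}\norm{H(x)-H(y)}$. It is zero
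 for quadratics, and at most $2Mr$ if $H$ is $M$-Lipschitz.
\end{itemize}
Given $\sigma,\rho,r>0$ and $\delta\in(0,1)$, define for $t=0,\dots,T$
\begin{align*}
 \gamma_t&=\sum_{k=1}^t\left(4\eta_k\,\omega_{2r}(W_k)+\frac{\eta_k\norm{\beta_k}}{\rho}
 +\frac{\eta_k^2(\norm{e_k}^2+V_k)}{\rho^2}\right),\\
 \cI_t&=e^{\gamma_t}\left(1+\sum_{k=1}^t\Lambda_k(W_k)+\frac{\rho^2}{\sigma^2}\log\frac2\delta\right).
\end{align*}
The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\sigma,\rho,r>0$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, if
$2\sigma^2(\cI_T+\log 2T)\le r^2$, then
\[
 |f_S(W)|\le\sqrt{\frac{4R^2\bigl(\cI_T+\log(2/\delta)\bigr)}{n}}+|\Delta_\sigma(W)|.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:analysis}. To read the second one, think of $\rho$ as the size
of the accumulated gradient noise \emph{before any amplification by the dynamics}, and of $r$ as slightly
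larger than $\rho$. If the Hessian varies by $O(1/\tau)$ over distance $r$ around the iterates, then
$\gamma_T=O(1)$ and $\cI_T$ is of order $1+\sum_t\Lambda_t(W_t)+(\rho^2/\sigma^2)\log(2/\delta)$.
The Hessian itself does not appear in the exponent. In particular, runs on different data sets may separate
exponentially fast and end up far apart.

The total expansion can be small even when the total curvature is large. For instance, the objective
$L(w)=\frac14\norm{ww^\top-B}_F^2$ with $B\succeq0$ has Hessian $\norm{w}^2I+2ww^\top-B$. Its trace grows
like $d\norm{w}^2$, while $\tr H(w)_-\le\tr B$.

\subsection{Dimension-free guarantees for smooth loss functions}

For $\mu$-smooth losses, the natural estimate $|\Delta_\sigma|\le\mu\sigma^2d$ brings the dimension back. Our
proof allows this term to be avoided under the following regularity condition:
\begin{equation}\label{eq:reg}
 g(\cdot,z)\text{ is $\mu$-Lipschitz},\qquad \norm{g(w,z)-\bg(w)}^2\le v,\qquad
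 H\text{ is $M$-Lipschitz},
\end{equation}
where the first two requirements hold for all $w$ and $z$.

\begin{corollary}\label{cor:single}
Assume \eqref{eq:reg}, and consider a single pass with stepsize $\eta$ and minibatch size $b$. Fix $K\ge0$
and $\delta\in(0,1)$, and let $\tau=\eta T$, $\nu=\eta^2Tv/b$ and $\iota=\log(8T/\delta)$. Suppose that
$240M\tau\iota\sqrt\nu\le1$. With probability at least $1-3\delta$, if $\sum_{t}\Lambda_t(W_t)\le K$, then
\[
 |f_S(W)|\le\bigl(8R+150\,\iota\sqrt{v\nu}\bigr)\sqrt{\frac{K+\iota}{n}}+224\,\mu\nu\iota^2.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. To obtain rates, treat $R,v,\mu,M$ as constants, let
$\eta\le2/\mu$ and $bT=n$, and suppose that $\tr H(W_t)_-\le\kappa$ along the path. Then $\nu=\tau^2v/n$ and
we can take $K=\kappa\tau$. In every dimension, we get
\begin{equation}\label{eq:rate}
 |f_S(W)|=\widetilde O\left(\sqrt{\frac{1+\kappa\tau}{n}}\right)
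 \qquad\text{for }1\le\tau\le c\,n^{1/4}/\sqrt\iota,
\end{equation}
where $c$ depends only on $M$ and $v$. Here are two examples with $\kappa=O(1)$, ignoring logarithms.
\begin{description}
 \item[Small batches.] For $b=1$ and $T=n$, the rate is $\sqrt\eta$ for all stepsizes between $1/n$ and
 $n^{-3/4}$. At $\eta=1/n$ this is $n^{-1/2}$ in any dimension, where \citet{NDHR21} report $n^{-1/3}$ in
 fixed dimension.
 \item[Large batches.] For $b=n^{3/4}$ and $T=n^{1/4}$, a constant stepsize is allowed and the rate is
 $n^{-3/8}$.
\end{description}

\subsection{A matching lower bound}

The dependence of \eqref{eq:rate} on $\kappa$, $\tau$ and $n$ is optimal up to logarithms. The following
result, proved in Appendix~\ref{app:lower}, concerns the true gap and so applies to every method of analysis.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\kappa\ge1$,
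$C\log^2n\le\tau\le\sqrt n$ and $\kappa\tau\le n\log^2n$. Then there is a learning problem with nonnegative
loss that satisfies \eqref{eq:reg} with $R,v,\mu,M\le C$ and has $\tr H(w)_-\le\kappa$ for all $w$, on which
single-pass SGD with $W_1=0$, $b=1$, $T=n$ and $\eta=\tau/n$ satisfies
\[
 f_S(W)\ge\frac{c}{\log n}\sqrt{\frac{\kappa\tau}{n}}
\]
both in expectation and with probability at least $3/4$.
\end{theorem}

Taking $\kappa\tau=n\log^2n$ shows that some restriction on negative curvature is necessary. Under
\eqref{eq:reg} alone, the gap can be constant after time $O(\log^2n)$.

\subsection{Comparison with earlier bounds}

The last term of \eqref{eq:old} depends only on the total noise variance $\sigma^2$, so it is natural to
compare information terms at a common $\sigma$. Consider a single pass with constant stepsize and $V_t=v/b$.
By Jensen's inequality, for any division of $\sigma^2$ among the steps, the information terms in
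\eqref{eq:old} and in Theorems~1 and~2 of \citet{WM22} are at least
\[
 \frac{dT}{2}\log\left(1+\frac{\nu}{d\sigma^2}\right).
\]
For $d\ge\nu/\sigma^2$ this is at least $T\nu/(4\sigma^2)$, before any sensitivity is counted. The variance
contributes only $\widetilde O(\nu/\sigma^2)$ to Theorems~\ref{thm:variance} and~\ref{thm:main}. Moreover,
when combined with the estimate $\mu\sigma^2d$ for the value sensitivity, the earlier bounds do not vanish for
$b=1$, $T=n$, $\tau\ge1$ and $d\ge n$. The rate \eqref{eq:rate} is unaffected by $d$.

Anisotropic and adaptive perturbations \citep{NDHR21,Peng25,Par26} can do better by exploiting flat
directions, whereas Corollary~\ref{cor:single} needs no flat directions. The most general bounds of
\citet{SGRS22} and \citet{Peng25} leave an auxiliary variable to be chosen, and we make no claim of pointwise
improvement over all such choices. Our analysis can be seen as an explicit choice with a provable non-convex
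rate; the $O(n^{-1/2})$ rate of \citet{Peng25} is for convex problems.

Finally, stability arguments give bounds of order $e^{O(\lambda\tau)}\tau/n$ when the relevant Hessians are
bounded below by $-\lambda I$ \citep{HRS16,RR21}. These are better than \eqref{eq:rate} when $\lambda\tau$ is
small. They are vacuous for constant $\lambda$ and polynomial $\tau$, even if only one eigenvalue is negative.

\section{Analysis}\label{sec:analysis}

Both proofs follow a single potential through the iterations. For a probability measure $Q$ on $\real^d$ and
a level $\sigma>0$, the \emph{potential} of $Q$ is
\[
 \Psi(w)=-\log\int k(x,w)\,dQ(x),\qquad k(x,w)=\exp\left(-\frac{\norm{x-w}^2}{2\sigma^2}\right).
\]
It is smooth and nonnegative, and it is small when $Q$ gives substantial mass to points near $w$. We record
its standard properties.

\begin{lemma}\label{lem:potential}
For all $w,u\in\real^d$ and $r>0$, and for $\xi\sim\N(0,\sigma^2I)$:
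\begin{enumerate}
 \item[(a)] $\Psi(w+u)\le\Psi(w)+\iprod{\nabla\Psi(w)}{u}+\norm{u}^2/(2\sigma^2)$, and
 $\norm{\nabla\Psi(w)}^2\le2\Psi(w)/\sigma^2$;
 \item[(b)] $\DD{\N(w,\sigma^2I)}{Q*\N(0,\sigma^2I)}=\E\,\Psi(w+\xi)-d/2\le\Psi(w)$;
 \item[(c)] $\int_{\ball(w,r)}k(x,w)\,dQ(x)\ge e^{-\Psi(w)}-e^{-r^2/(2\sigma^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\norm{w}^2/(2\sigma^2)-\Psi(w)$ is the logarithm of a Laplace transform, hence convex. This
gives the first part of (a). The second follows by taking $u=-\sigma^2\nabla\Psi(w)$ and using $\Psi\ge0$.
The density of $Q*\N(0,\sigma^2I)$ is $(2\pi\sigma^2)^{-d/2}e^{-\Psi}$, which gives the identity in (b). The
inequality in (b) is the expectation of (a) with $u=\xi$. Part (c) holds because
$k(x,w)\le e^{-r^2/(2\sigma^2)}$ outside the ball.
\end{proof}

Part (a) shows that a centered displacement costs its variance divided by twice the \emph{whole} smoothing
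variance. This is the source of the gain in our first theorem.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
We may assume that the right-hand side is finite. Let $\varepsilon_t\sim\N(0,\sigma_t^2I)$, $t=0,\dots,T$, be
independent of each other and of everything else. Put
\[
 \xi_t=\sum_{k<t}\varepsilon_k,\qquad \tW_t=W_t+\xi_t,\qquad I_t=I(\tW_t;W_t\mid W_1).
\]
Then $I_1=0$. Since $W_1$ is independent of $S$, data processing gives
$I(\tW_{T+1};S)\le I(\tW_{T+1};S\mid W_1)\le I_{T+1}$.

We split each update in two. Let $m_t=\bg(W_t)+\beta_t$, $U_t=W_t-\eta_tm_t$ and
$Y_t=\varepsilon_t-\eta_tm_t$, so that $U_t+\xi_{t+1}=\tW_t+Y_t$. By data processing and the chain rule,
\[
 I'_t:=I(U_t+\xi_{t+1};U_t\mid W_1)\le I(\tW_t,Y_t;W_t,m_t\mid W_1)
 =I_t+\mathsf h(Y_t\mid\tW_t,W_1)-\mathsf h(\varepsilon_t),
\]
where $\mathsf h$ is differential entropy. For a measurable map $\phi$, shift $Y_t$ by $\eta_t\phi(\tW_t)$
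and drop the conditioning on $W_1$. The Gaussian maximum-entropy bound then gives
\begin{equation}\label{eq:driftinfo}
 I'_t\le I_t+\frac d2\,\E\log\left(1+
 \frac{\eta_t^2\,\E[\|m_t-\phi(\tW_t)\|^2\mid\tW_t]}{d\sigma_t^2}\right).
\end{equation}
With $\phi=\bg$ and $\log(1+x)\le x$, the last term is at most
$\eta_t^2\,\E[\Gamma_{s_t}(W_t)+\norm{\beta_t}^2]/\sigma_t^2$.

For the second half of the update, let $\Psi$ be the potential at level $s_{t+1}$ of the conditional law of
$U_t$ given $W_1$. Lemma~\ref{lem:potential}(b) and the variational characterization of mutual information
give
\[
 I'_t=\E\,\Psi(U_t+\xi_{t+1})-\frac d2,\qquad I_{t+1}\le\E\,\Psi(W_{t+1}+\xi_{t+1})-\frac d2.
\]
The increment $W_{t+1}-U_t=-\eta_t(e_t-\beta_t)$ has mean zero given $\F_t$ and $\xi_{t+1}$. Apply
Lemma~\ref{lem:potential}(a) at the point $U_t+\xi_{t+1}$. The linear term is integrable because
$\norm{\nabla\Psi}^2\le2\Psi/s_{t+1}^2$, so its expectation is zero. Therefore
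\[
 I_{t+1}\le I'_t+\frac{\eta_t^2}{2s_{t+1}^2}\,\E\bigl[V_t-\norm{\beta_t}^2\bigr].
\]
Sum over $t$, apply \eqref{eq:xr} to $\tW_{T+1}$, and use
$\gen(W,S)=\gen(\tW_{T+1},S)+\E\,\Delta_{s_{T+1}}(W)$.
\end{proof}

Estimate \eqref{eq:driftinfo} is the one used by \citet{WM22}, who apply it to the entire gradient. Their
information bound is recovered by choosing $\F_t$ so that $G_t$ is $\F_t$-measurable, which makes the second
half of the update trivial.

For Theorem~\ref{thm:main} we need a different virtual process. Let $C_t(x)$ be the symmetric matrix that has
the same eigenvectors as $H(x)$ and the eigenvalues
\begin{equation}\label{eq:C}
 \max\left\{1,\ \frac{|1-\eta_t\lambda_i(H(x))|}{1+\eta_t\omega_r(x)}\right\},\qquad i=1,\dots,d.
\end{equation}
Using fresh randomness, define the Markov chain
\begin{equation}\label{eq:chain}
 X_1=W_1,\qquad X_{t+1}\mid X_t\ \sim\ \N\Bigl(\Phi_t(X_t),\ \sigma^2\bigl(C_t(X_t)^2-I\bigr)\Bigr).
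\end{equation}
This is population gradient descent, with noise only in the directions that are expanded at its current
position. Let $Q_t$ be the law of $X_t$ given $W_1$, and let $\Psi_t$ be its potential at level $\sigma$.
These objects are independent of $S$. A Gaussian integral in the eigenbasis of $C_t(x)$ shows that, for all
$y\in\real^d$,
\begin{equation}\label{eq:gauss}
 \E[k(X_{t+1},y)\mid X_t=x]=\frac{1}{\det C_t(x)}
 \exp\left(-\frac{\norm{C_t(x)^{-1}(\Phi_t(x)-y)}^2}{2\sigma^2}\right).
\end{equation}
The matrix $C_t(x)^{-1}$ undoes the expansion of $\Phi_t$, at the price of a determinant. The next lemma
turns this into an additive increase of the potential.

\begin{lemma}\label{lem:drift}
If $2\sigma^2(\Psi_t(w)+\log2T)\le r^2$, then
\[
 \Psi_{t+1}(\Phi_t(w))\le e^{4\eta_t\omega_{2r}(w)}\left(\Psi_t(w)+\frac1T\right)+\Lambda_t(w).
\]
\end{lemma}
\begin{proof}
Fix $x\in\ball(w,r)$ and abbreviate $\eta=\eta_t$, $C=C_t(x)$ and $\omega=\omega_r(x)$. Note that
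$\omega\le\omega_{2r}(w)$. The segment from $w$ to $x$ lies in $\ball(x,r)$, so
\[
 \Phi_t(x)-\Phi_t(w)=(I-\eta H(x))(x-w)+u\qquad\text{with }\norm{u}\le\eta\omega\norm{x-w}.
\]
By \eqref{eq:C}, $\norm{C^{-1}}\le1$ and $\norm{C^{-1}(I-\eta H(x))}\le1+\eta\omega$. Setting
$a=e^{4\eta\omega_{2r}(w)}$, we obtain
\begin{equation}\label{eq:contract}
 \norm{C^{-1}(\Phi_t(x)-\Phi_t(w))}^2\le(1+2\eta\omega)^2\norm{x-w}^2\le a\norm{x-w}^2.
\end{equation}
Weyl's inequality gives $|\lambda_i(H(x))-\lambda_i(H(w))|\le\omega$ for every $i$, and hence
\begin{equation}\label{eq:weyl}
 |1-\eta\lambda_i(H(x))|\le(1+\eta\omega)\max\bigl\{1,|1-\eta\lambda_i(H(w))|\bigr\}.
\end{equation}
Thus $\log\det C\le\Lambda_t(w)$. The denominator in \eqref{eq:C} is what prevents an error of order
$d\eta\omega$ at this step.

Now integrate \eqref{eq:gauss} with $y=\Phi_t(w)$ over $x\in\ball(w,r)$. Since $a\ge1$, Jensen's inequality
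gives
\[
 e^{-\Psi_{t+1}(\Phi_t(w))}\ge e^{-\Lambda_t(w)}\int_{\ball(w,r)}k(x,w)^a\,dQ_t(x)
 \ge e^{-\Lambda_t(w)}\left(\int_{\ball(w,r)}k(x,w)\,dQ_t(x)\right)^{a}.
\]
By Lemma~\ref{lem:potential}(c) and the hypothesis, the last integral is at least
$(1-\frac1{2T})e^{-\Psi_t(w)}\ge e^{-\Psi_t(w)-1/T}$.
\end{proof}

We can now bound the potential along the actual path of SGD. This is the central technical result, from which
Theorem~\ref{thm:main} and both of our corollaries follow.

\begin{theorem}\label{thm:potential}
With probability at least $1-\delta$, the following holds for all $t\in\{0,\dots,T\}$: if
$2\sigma^2(\cI_t+\log2T)\le r^2$, then $\Psi_{t+1}(W_{t+1})\le\cI_t$.
\end{theorem}
\begin{proof}
Let $q=\rho^2/\sigma^2$, and write
\[
 \psi_t=\Psi_t(W_t),\qquad \psi'_t=\Psi_{t+1}(\Phi_t(W_t)),\qquad
 p_t=\nabla\Psi_{t+1}(\Phi_t(W_t)),\qquad D_t=-\frac{\eta_t}{q}\iprod{p_t}{e_t}.
\]
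The vector $p_t$ is $\F_t$-measurable, and $D_t$ is $\F_{t+1}$-measurable. Lemma~\ref{lem:potential}(a) gives
\begin{equation}\label{eq:noise}
 \psi_{t+1}-\psi'_t\le qD_t+\frac q2\cdot\frac{\eta_t^2\norm{e_t}^2}{\rho^2},\qquad
 \norm{p_t}^2\le\frac{2q\psi'_t}{\rho^2}\le\frac{(\psi'_t+q/2)^2}{\rho^2}.
\end{equation}

We control the sum of the $D_t$ by the self-normalization argument of \citet{BT08}. For all real $x$ we have
$e^{x-x^2/2}\le1+x+x^2/2$, because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. It
follows that
\[
 \exp\sum_{k\le t}\left(D_k-\E[D_k\mid\F_k]-\tfrac12D_k^2-\tfrac12\E[D_k^2\mid\F_k]\right)
\]
is a nonnegative supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta$
it never exceeds $1/\delta$. We work on this event. The bounds on $p_t$ in \eqref{eq:noise} imply
\[
 q\,\E[D_k\mid\F_k]\le\frac{\eta_k\norm{\beta_k}}{\rho}\Bigl(\psi'_k+\frac q2\Bigr),\qquad
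 \frac q2\bigl(D_k^2+\E[D_k^2\mid\F_k]\bigr)\le\frac{\eta_k^2(\norm{e_k}^2+V_k)}{\rho^2}\,\psi'_k.
\]
With $\theta_k=\eta_k\norm{\beta_k}/\rho+\eta_k^2(\norm{e_k}^2+V_k)/\rho^2$, we conclude that for all
$j\le T$,
\begin{equation}\label{eq:sum}
 \sum_{k\le j}(\psi_{k+1}-\psi'_k)\le\sum_{k\le j}\theta_k\Bigl(\psi'_k+\frac q2\Bigr)+q\log\frac1\delta.
\end{equation}

It remains to combine this with Lemma~\ref{lem:drift}. Let $a_k=e^{4\eta_k\omega_{2r}(W_k)}$ and define
\[
 y_1=\frac q2+q\log\frac1\delta,\qquad y'_k=a_k\Bigl(y_k+\frac1T\Bigr)+\Lambda_k(W_k),\qquad
 y_{k+1}=(1+\theta_k)y'_k.
\]
Unrolling the recursion and using $y_1\le q\log(2/\delta)$ shows that $y_{k+1}\le\cI_k$. Note also that
$\cI_k$ is nondecreasing in $k$.

Fix $t$ satisfying the hypothesis. We prove by induction that $\psi_k+q/2\le y_k$ for all $k\le t+1$. The
case $k=1$ holds because $\psi_1=0$. Suppose that the claim holds for all $k\le j$, where $j\le t$. For these
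$k$ we have $\psi_k\le\cI_t$, so Lemma~\ref{lem:drift} applies at $W_k$ and yields
\[
 \psi'_k-\psi_k\le(a_k-1)\psi_k+\frac{a_k}{T}+\Lambda_k(W_k)\le y'_k-y_k.
\]
In particular $\psi'_k+q/2\le y'_k$. Adding these inequalities to \eqref{eq:sum} gives
\[
 \psi_{j+1}+\frac q2\le y_1+\sum_{k\le j}(y'_k-y_k)+\sum_{k\le j}\theta_ky'_k=y_{j+1}.
\]
This completes the induction, and $\psi_{t+1}\le y_{t+1}\le\cI_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $x$, the variable $f_S(x)$ is centered and $R/\sqrt n$-subgaussian, so
\begin{equation}\label{eq:subg}
 \E\exp\bigl(nf_S(x)^2/(4R^2)\bigr)\le\sqrt2.
\end{equation}
The measure $P=Q_{T+1}*\N(0,\sigma^2I)$ is independent of $S$. By Markov's inequality,
$\int\exp(nf_S^2/(4R^2))\,dP\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's
inequality, the Donsker--Varadhan inequality and Lemma~\ref{lem:potential}(b) give
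\[
 \frac{n}{4R^2}\bigl(\E_\xi f_S(W+\xi)\bigr)^2\le\DD{\N(W,\sigma^2I)}{P}+\log\frac2\delta
 \le\Psi_{T+1}(W)+\log\frac2\delta.
\]
Now apply Theorem~\ref{thm:potential} and the identity $f_S(W)=\E_\xi f_S(W+\xi)+\Delta_\sigma(W)$.
\end{proof}

\section{Extensions}

We next apply the same potential to repeated passes over the data, and describe two ways of changing the
curvature assumptions.

\subsection{Multiple passes}

When data are reused, the bias $\beta_t$ is itself a generalization gap, this time of the gradient. Since
Theorem~\ref{thm:potential} holds at all times simultaneously, the bound at one step controls the bias at the
next. Appendix~\ref{app:cor} carries out this induction.

\begin{corollary}\label{cor:multi}
Assume \eqref{eq:reg}, and that each $\ell(\cdot,z)$ has an $M$-Lipschitz Hessian. Let the stepsize be
$\eta$, and let each minibatch consist of $b$ fresh uniform indices drawn with replacement. Fix $K\ge0$ and
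$\delta\in(0,1)$, let $\tau=\eta T$ and $\nu=\eta^2Tv/b$, and put
\[
 \iota=\log\frac{12d(T+1)}{\delta},\qquad \cE=\sqrt{\frac{K+\iota}{n}},\qquad
 \rho=7\sqrt{\nu\iota}+80\tau\cE\sqrt v.
\]
Suppose that $\tau(\mu\cE\sqrt\iota+M\rho\iota)\le1/2000$. With probability at least $1-3\delta$, if
$\sum_t\Lambda_t(W_t)\le K$, then
\[
 |f_S(W)|\le\bigl(8R+60\rho\sqrt{v\iota}\bigr)\cE+32\mu\rho^2\iota.
\]
The same holds for full-batch gradient descent with $\nu=0$.
\end{corollary}

If the regularity parameters are constants, $\tau\ge1$ and $bT\ge n$, then $\rho=O(\tau\cE)$. The gap is then
$O(\cE)$ as long as $\tau^2\cE\iota$ is below a small constant. For $K=\kappa\tau$ with $\kappa=O(1)$, this
gives the rate \eqref{eq:rate} for $\tau$ up to nearly $n^{1/5}$. The dimension and the number of passes
enter only through $\iota$.

\subsection{Arbitrarily long training}

The restriction on $\tau$ comes from having to follow unstable directions that move. If one fixed matrix
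dominates the negative curvature everywhere, then neither this restriction nor any regularity of the Hessian
is needed.

\begin{proposition}\label{prop:fixed}
Suppose that $\bg=\nabla L$ is $\mu$-Lipschitz and that $L(w)+\frac12\iprod{w}{Aw}$ is convex for some
$A\succeq0$. For a single pass with $\eta_t(\mu+\norm{A})\le1$ and any $\sigma>0$,
\[
 |\gen(W,S)|\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\left(2\eta_t\tr A+\frac{\eta_t^2\,\E V_t}{\sigma^2}\right)}
 +|\E\,\Delta_\sigma(W)|.
\]
\end{proposition}
\begin{proof}
Use the chain \eqref{eq:chain} with the constant matrices $C_t=(I+2\eta_tA+2\eta_t^2A^2)^{1/2}$. Since
$1+2x+2x^2\le e^{2x}$ for $x\ge0$, we have $\log\det C_t\le\eta_t\tr A$.

Fix $x$ and $w$, and let $u=x-w$ and $y=\bg(x)-\bg(w)+Au$. Co-coercivity of the gradient of a smooth convex
function gives $\eta_t\norm{y}^2\le\iprod{y}{u}$. Let $P=yy^\top/\iprod{y}{u}$, or $P=0$ if $y=0$. Then
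$Pu=y$ and $0\preceq\eta_tP\preceq I$. Thus $\Phi_t(x)-\Phi_t(w)=Nu$ for the symmetric matrix
$N=I-\eta_tP+\eta_tA$, and
\[
 N^2\preceq I-2\eta_tP+2\eta_tA+2\eta_t^2P^2+2\eta_t^2A^2\preceq C_t^2.
\]
Hence $\norm{C_t^{-1}Nu}\le\norm{u}$, and \eqref{eq:gauss} gives
$\Psi_{t+1}(\Phi_t(w))\le\Psi_t(w)+\eta_t\tr A$ for every $w$. Since $\beta_t=0$,
Lemma~\ref{lem:potential}(a) now yields
\[
 \E\,\Psi_{T+1}(W)\le\sum_{t=1}^T\left(\eta_t\tr A+\frac{\eta_t^2\,\E V_t}{2\sigma^2}\right).
\]
By Lemma~\ref{lem:potential}(b), $I(W+\xi;S)\le I(W+\xi;W\mid W_1)\le\E\,\Psi_{T+1}(W)$. We conclude with
\eqref{eq:xr}.
\end{proof}

This applies under the assumptions of Corollary~2 of \citet{NDHR21}: a single pass, $\mu$-smooth losses, and
per-example gradient variance at most $v$. If $\eta\le1/(2\mu)$, we can take $A=\mu I$ and
$\sigma^2=\nu/(\mu\tau d)$ to obtain
\[
 |\gen(W,S)|\le R\sqrt{\frac{3\mu\tau d}{n}}+\frac{\eta v}{b}.
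\]
Their bound contains a term of order $R\mu\tau\sqrt{d/n}$, and does not vanish for $b=1$, $T=n$ and
$\eta=1/\sqrt n$. Ours is $O(\sqrt d\,n^{-1/4})$ in that setting.

\subsection{Discarding weak instabilities}

Many slightly negative eigenvalues can make $\tr H_-$ large, but they can be ignored. Fix $\lambda_0\ge0$ and
replace $\omega_r(x)$ by $\omega_r(x)+\lambda_0$ in \eqref{eq:C}. In \eqref{eq:contract}, the factor
$1+2\eta\omega$ becomes $1+2\eta\omega+\eta\lambda_0$. The right-hand side of \eqref{eq:weyl} can be replaced
by
\[
 (1+\eta\omega+\eta\lambda_0)\max\bigl\{1,\,|1-\eta\lambda_i(H(w))|-\eta\lambda_0\bigr\}.
\]
The rest of the proof is unchanged. Thus Theorems~\ref{thm:main} and~\ref{thm:potential} remain true with
$\gamma_t$ increased by $2\lambda_0\sum_{k\le t}\eta_k$ and with
\[
 \Lambda_t(w)=\sum_i\log\max\bigl\{1,\,|1-\eta_t\lambda_i(H(w))|-\eta_t\lambda_0\bigr\}.
\]
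The choice $\lambda_0=1/\tau$ removes all eigenvalues in $[-1/\tau,0]$ at the cost of a factor $e^2$ in
$\cI_T$.

\section{Discussion}

Within the range of \eqref{eq:rate}, our upper and lower bounds determine, up to logarithms, how fast
single-pass SGD can overfit a smooth loss with a given amount of negative curvature. We do not know the right
rate beyond this range. In particular, we have not shown that the horizons $n^{1/4}$ and $n^{1/5}$ are
necessary. For $b=1$, the classical stepsize $1/\sqrt n$ lies outside \eqref{eq:rate}, and we cover it only
through Proposition~\ref{prop:fixed}, whose value sensitivity may depend on the dimension.

Like the bound that they improve, our results involve population quantities and cannot be evaluated from the
training set alone. Theorems~\ref{thm:variance} and~\ref{thm:main} allow any data-independent minibatch
schedule, but for multiple passes we have bounded the bias only under sampling with replacement and for full
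batches. Random reshuffling is a natural next case.

\appendix

\section{The proofs of Corollaries~\ref{cor:single} and~\ref{cor:multi}}\label{app:cor}

Instead of perturbing the output in every direction, we find one nearby point at which the gap and its
derivatives are small.

\begin{lemma}\label{lem:transfer}
Let $F(x,S)$ be measurable with $\E\,e^{F(x,S)}\le A$ for every $x$, and fix $t$. With probability at least
$1-\delta$, for every $w$ with $2\sigma^2(\Psi_t(w)+\log2)\le r^2$ there is an $x\in\ball(w,r)$ such that
$F(x,S)\le\Psi_t(w)+\log(2A/\delta)$.
\end{lemma}
\begin{proof}
Since $Q_t$ is independent of $S$, we have $\int e^{F(x,S)}dQ_t(x)\le A/\delta$ with probability at least
$1-\delta$. Lemma~\ref{lem:potential}(c) gives $Q_t(\ball(w,r))\ge e^{-\Psi_t(w)}/2$. The $Q_t$-average of
$e^F$ over this ball is therefore at most $2Ae^{\Psi_t(w)}/\delta$, and some point does no worse than the
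average.
\end{proof}

We use two versions of Hoeffding's inequality. If $\overline Y$ is the average of $m$ independent centered
vectors of squared norm at most $v$, then $\Pr(\|\overline Y\|\ge s)\le2e^{-ms^2/(2v)}$
\citep[Theorem~3.5]{Pin94}. If $\overline N$ is the average of $n$ independent centered symmetric
$d\times d$ matrices of norm at most $2\mu$, then $\Pr(\|\overline N\|\ge s)\le2d\,e^{-ns^2/(32\mu^2)}$
\citep[Theorem~1.3]{Tro12}. Integrating these tails gives
\begin{equation}\label{eq:hoeffding}
 \E\exp\frac{m\|\overline Y\|^2}{6v}\le2,\qquad \E\exp\frac{n\|\overline N\|^2}{96\mu^2}\le1+d.
\end{equation}

In both proofs we write $\cE=\sqrt{(K+\iota)/n}$ and choose
\[
 \sigma^2=\frac{\rho^2\iota}{K+\iota},\qquad r^2=32\rho^2\iota=32\sigma^2(K+\iota).
\]
We work on the event of Theorem~\ref{thm:potential} and suppose that $\sum_t\Lambda_t(W_t)\le K$. In both
cases $\iota\ge\log(8T/\delta)$. If $\gamma_t\le2$, then $\cI_t\le e^2(1+2K+\iota)\le15(K+\iota)$, so the
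condition on $r$ in that theorem is met. Hence
\begin{equation}\label{eq:implication}
 \gamma_t\le2\quad\Longrightarrow\quad\Psi_{t+1}(W_{t+1})\le15(K+\iota).
\end{equation}
Also $\omega_{2r}\le4Mr$, so the Hessian sensitivity contributes at most $16M\tau r$ to $\gamma_t$.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Take $\rho^2=7\nu\iota$, so that $r^2=224\nu\iota^2$ and $r\le15\iota\sqrt\nu$. We have $\beta_t=0$ and
$V_t\le v/b$. Applying \eqref{eq:hoeffding} conditionally at each step gives
$\E\exp(\sum_tb\norm{e_t}^2/(6v))\le2^T$. Thus, with probability at least $1-\delta$,
\[
 \sum_t\eta^2\norm{e_t}^2\le\frac{6\eta^2v}{b}\Bigl(T\log2+\log\frac1\delta\Bigr)\le6\nu\iota.
\]
On this event $\gamma_T\le16M\tau r+1\le2$, and \eqref{eq:implication} applies.

Now use Lemma~\ref{lem:transfer} at time $T+1$ with
\[
 F(x,S)=\max\left\{\frac{nf_S(x)^2}{4R^2},\ \frac{n\norm{\nabla f_S(x)}^2}{6v}\right\}.
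\]
By \eqref{eq:subg} and \eqref{eq:hoeffding} we can take $A=4$. We obtain $x\in\ball(W,r)$ with
$F(x,S)\le16(K+\iota)$, so $|f_S(x)|\le8R\cE$ and $\norm{\nabla f_S(x)}\le10\cE\sqrt v$. Since
$\nabla f_S$ is $2\mu$-Lipschitz,
\begin{equation}\label{eq:taylor}
 |f_S(W)|\le8R\cE+10r\cE\sqrt v+\mu r^2.
\end{equation}
Substituting $r$ gives the claim. We used three events, each of which fails with probability at most
$\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $\F_t$ be generated by $S$, $W_1$ and the indices of the first $t-1$ minibatches. Then
$\beta_t=-\nabla f_S(W_t)$. Given $\F_t$, the vector $\zeta_t=e_t-\beta_t$ is an average of $b$ independent
centered vectors of squared norm at most $4v$, and $\E[\norm{\zeta_t}^2\mid\F_t]\le v/b$. As above,
$\sum_t\eta^2\norm{\zeta_t}^2\le24\nu\iota$ with probability at least $1-\delta$. For full batches,
$\zeta_t=0$. Use $\norm{e_k}^2\le2\norm{\beta_k}^2+2\norm{\zeta_k}^2$ and $49\nu\iota\le\rho^2$, and write
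$b_t=\sum_{k\le t}\eta\norm{\beta_k}/\rho$. This gives
\begin{equation}\label{eq:gamma}
 \gamma_t\le16M\tau r+b_t+3b_t^2+1.
\end{equation}
Since $r\le6\rho\sqrt\iota$, the hypothesis implies $16M\tau r\le1/20$.

Add the term $n\norm{\nabla^2f_S(x)}^2/(96\mu^2)$ to the maximum defining $F$, so that we can take $A=6d$.
Apply Lemma~\ref{lem:transfer} at each time $t\le T+1$ with failure probability $\delta/(T+1)$. By
\eqref{eq:implication}, whenever $\gamma_{t-1}\le2$ there is an $x\in\ball(W_t,r)$ with
\[
 |f_S(x)|\le8R\cE,\qquad\norm{\nabla f_S(x)}\le10\cE\sqrt v,\qquad\norm{\nabla^2f_S(x)}\le40\mu\cE.
\]
The Hessian of $f_S$ is $2M$-Lipschitz. For $t\le T$, a Taylor expansion around $x$ therefore gives
\[
 \tau\norm{\beta_t}\le\tau\bigl(10\cE\sqrt v+40\mu\cE r+Mr^2\bigr)
 \le\frac\rho8+\rho\tau\bigl(240\mu\cE\sqrt\iota+32M\rho\iota\bigr)\le\frac\rho4.
\]
We have $\gamma_0=0$. If $\gamma_0,\dots,\gamma_{t-1}\le2$, the last display gives $b_t\le1/4$, and then
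\eqref{eq:gamma} gives $\gamma_t\le2$. By induction $\gamma_T\le2$. Hence \eqref{eq:taylor} holds again, and
substituting $r$ completes the proof.
\end{proof}

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

The example consists of many weakly unstable coordinates. Each one amplifies its own sampling noise to
constant size by the end of training. Throughout, $C$ is a sufficiently large absolute constant.

Fix a smooth compactly supported function $U$ with $U(u)=-u^2/2$ on $[-1,1]$. Fix a smooth function $\chi$
with $\chi(u)=u$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$, and $\chi'$ compactly supported. Let $A\ge1$
bound the first three derivatives of both functions in absolute value. Put
\[
 d=\left\lfloor\frac{\kappa\tau}{2A\log n}\right\rfloor,\qquad\text{so that }64<d\le n\log n.
\]
Let $Z$ be uniform on $\{-1,1\}^d$. For a number $h\in[0,2\log n/\tau]$ chosen below, define
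\[
 \ell(w,z)=c_0+\sum_{j=1}^d\left(hU(w_j)-\frac{z_j\chi(w_j)}{\sqrt d}\right),
\]
where the constant $c_0$ makes the loss nonnegative. Hoeffding's lemma gives $R=2$. The Hessians are diagonal
and $h\le1$, so \eqref{eq:reg} holds with $v=1$ and $\mu=M=2A$. Moreover, $\tr H(w)_-\le Ahd\le\kappa$.

The coordinates of SGD are independent copies of the recursion
\[
 u_1=0,\qquad u_{t+1}=u_t-\eta hU'(u_t)+\frac{\eta}{\sqrt d}\,z_t\chi'(u_t),
\]
where $z_1,\dots,z_n$ now denote independent uniform signs. The right-hand side is nondecreasing in $z_t$. It
is also nondecreasing in $u_t$, because $2A\eta\le1$. Thus $F=\chi(u_{n+1})$ is nondecreasing in each sign,
and $\E[Fz_t]\ge0$ for all $t$. Writing $\overline Z=\frac1n\sum_iZ_i$, we have
\begin{equation}\label{eq:lowergap}
 f_S(w)=\frac1{\sqrt d}\sum_{j=1}^d\chi(w_j)\overline Z_j,\qquad
 \E f_S(W)=\frac{\sqrt d}{n}\sum_{t=1}^n\E[Fz_t].
\end{equation}

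We next choose $h$. Let $\alpha_t=\eta(1+\eta h)^{n-t}/\sqrt d$ and $s^2=\sum_t\alpha_t^2$. At $h=0$ we have
$s^2=\tau^2/(nd)<1/64$. At $h=2\log n/\tau$ we have $(1+\eta h)^{n-1}\ge n^{3/2}$, so
$s\ge\alpha_1\ge\tau\sqrt{n/d}\ge1$. By continuity, we can choose $h$ with $s=1/8$. Since
$\eta h\le2\log n/n$,
\begin{equation}\label{eq:alpha}
 s^2=\alpha_1^2\sum_{i=0}^{n-1}(1+\eta h)^{-2i}\ge\frac{\alpha_1^2\,n}{4e\log n}.
\end{equation}

Let $Y_t=\sum_{i\le t}\alpha_iz_i$ and $Y^*=\max_t|Y_t|$. If $Y^*\le1$, induction shows that
$u_{t+1}=(1+\eta h)^{t-n}Y_t\in[-1,1]$ for all $t$, so $F=Y_n$. If $Y^*>1$, then
$Y_n^2-FY_n\le3(Y^*)^4$. Doob's inequality and $\E Y_n^4\le3s^4$ give
$\E(Y^*)^4\le3(4/3)^4s^4\le10s^4$. Therefore
\[
 \E[FY_n]\ge s^2-30s^4\ge s^2/2.
\]
Because $\alpha_t\le\alpha_1$ and $\E[Fz_t]\ge0$, we have $\sum_t\E[Fz_t]\ge\E[FY_n]/\alpha_1$. Together with
\eqref{eq:lowergap} and \eqref{eq:alpha}, this gives
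\[
 \E f_S(W)\ge\frac{s}{2}\sqrt{\frac{d}{4e\,n\log n}}\ge\frac{2c}{\log n}\sqrt{\frac{\kappa\tau}{n}}
\]
for a constant $c>0$ that depends only on $A$.

Finally, the $d$ summands of $f_S(W)$ in \eqref{eq:lowergap} are independent, so its variance is at most
$4/n$. By Chebyshev's inequality, $f_S(W)\ge\E f_S(W)-4/\sqrt n$ with probability at least $3/4$. Since
$\kappa\tau\ge C\log^2n$, the subtracted term is at most half of the preceding lower bound. \qed

\end{document}
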